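# SUMS OF DIRICHLET PROCESS FUNCTIONALS, EMPIRICAL LIKELIHOOD AND EXACT GAUSSIAN BOUNDS

Claude

*Autonomous unpublished manuscript*

Let $S$ be a sum of bounded linear functionals of $k$ independent Dirichlet processes. For $k\ge2$ the Cifarelli–Regazzini identity supplies no explicit transform of $S$. This paper shows that the law of $S$ is nevertheless Gaussian on the scale of the $k$-sample empirical likelihood root, up to moving half an observation in each process from one end of its range to the other. The resulting bounds are two-sided whenever each shape measure has mass at least $1/2$ at both ends of its range, as the Bayesian bootstrap does. They hold for every $k$ and every probability level, they contain no error term, and the constant $1/2$ cannot be lowered. Under the same condition, the quantiles of $S$ and the empirical likelihood limits differ by at most $\sum_j \ell_j(2+\log 2\theta_j)/(2\theta_j)$, uniformly in the level, where $\ell_j$ are the lengths of the ranges and $\theta_j$ the total masses. The leading term is attained for $k=1$. The proof converts the prior to posterior identity for the Dirichlet process into a system of differential equations and applies a maximum principle.

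**1. Introduction.** Let $P$ be a Dirichlet process with shape $\theta H$, where $\theta>0$ and $H$ is a probability measure [Ferguson (1973)], and write $P(g)=\int g\,dP$. One may take $P=\mu/T$, where $\mu$ is a Gamma process whose total mass $T$ is independent of $P$. Exact distribution theory for $P(g)$ rests on the identity of Cifarelli and Regazzini (1990). For bounded $g$ and small $|\lambda|$ it reads

$$\mathbb E\,(1-\lambda P(g))^{-\theta}=\exp\Big\{-\theta\int\log(1-\lambda g)\,dH\Big\}.\tag{1}$$

Transforms of an order $q\neq\theta$ were studied by Lijoi and Regazzini (2004) and James (2005). The latter identified them with the Laplace transforms of Beta-Gamma functionals $T_qP(g)$, where $T_q$ is an independent Gamma variable of shape $q$. For $q>\theta$ he expressed them as mixtures over at least $q-\theta$ steps of posterior updating.

Many Bayesian problems involve several independent processes. A treatment difference, a contrast among groups and the mean of a stratified population all have the form

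$$S=P_1(g_1)+\cdots+P_k(g_k).\tag{2}$$

Each term has its own normalizing variable, and the transform in (1) does not factor over the terms. The transform that does factor is the ordinary Laplace transform, which corresponds to the limit $q\to\infty$. Mergny (2026) proved that $S$ is again a Dirichlet mean when the total masses agree, but its shape measure is given only implicitly. The question addressed here is how precisely the law of (2) can be read off from the given shape measures.

We take the $g_j$ to be bounded. After passing to image measures, $P_j$ has shape $\alpha_j=\theta_jH_j$ on an interval $[a_j,b_j]$ with $a_j<b_j$, and the functional is the mean $m(Q)=\int v\,Q(dv)$. Write $S_\alpha$ for the sum (2), where $\alpha=(\alpha_1,\dots,\alpha_k)$. Let $K(H\|Q)=\int\log(dH/dQ)\,dH$, with the value $+\infty$ unless $H\ll Q$. For $z\geq0$ set

$$U_\alpha(z)=\sup\Big\{\sum_j m(Q_j):\ 2\sum_j\theta_jK(H_j\|Q_j)\le z^2\Big\},\tag{3}$$

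where $Q_j$ ranges over probability measures on $[a_j,b_j]$. For $z\le 0$ replace the supremum by an infimum. When the $\alpha_j$ are counting measures of samples and the intervals are the sample ranges, these are the empirical likelihood limits of Owen (1988, 2001). Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\bar\Phi=1-\Phi$.

The divergence in (3) is the large deviation rate of Dirichlet posteriors [Ganesh and O'Connell (2000)]. Perrault et al. (2024) bounded the Laplace transform of a Dirichlet mean. Their result gives

$$\mathbb P(S_\alpha>U_\alpha(z))\le e^{-z^2/2},\qquad z\ge0,\tag{4}$$

for every $k$. This bound is one-sided and does not have the Gaussian value at a fixed level.

Bounds with the Gaussian value are known for single Beta, Gamma, Poisson and binomial variables [Alfers and Dinges (1984), Harremoës and Tusnády (2012), Zubkov and Serov (2013)]. The closest work to ours is Belomestny et al. (2023), which treats $k=1$ and finite support. After adding unit mass at an endpoint, those authors obtain Gaussian bounds up to factors $1\pm\varepsilon$, provided both endpoints carry mass at least $c_0\varepsilon^{-2}$ for an absolute constant $c_0$. Their argument uses a complex integral representation of the density of one Dirichlet mean.

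1.1. *Results and outline.* Suppose that each $\alpha_j$ has mass at least $1/2$ at both $a_j$ and $b_j$. This holds for the Bayesian bootstrap of Rubin (1981), and for multinomial posteriors under the Jeffreys prior. Put

$$\alpha_j^{\uparrow}=\alpha_j+\tfrac12(\delta_{b_j}-\delta_{a_j}),\qquad \alpha_j^{\downarrow}=\alpha_j-\tfrac12(\delta_{b_j}-\delta_{a_j}).$$

We show that, for every $k$ and every real $z$,

$$\mathbb P(S_\alpha>U_{\alpha^\uparrow}(z))\ \le\ \bar\Phi(z)\ \le\ \mathbb P(S_\alpha\ge U_{\alpha^\downarrow}(z)).\tag{5}$$

If the endpoint masses exceed $1/2$, the inverses of $U_{\alpha^\uparrow}$ and $U_{\alpha^\downarrow}$ are the signed roots $r_{\alpha^\uparrow}$ and $r_{\alpha^\downarrow}$ of the empirical likelihood ratio statistics. Then (5) says that

$$\Phi(r_{\alpha^\uparrow}(x))\le \mathbb P(S_\alpha\le x)\le\Phi(r_{\alpha^\downarrow}(x)),\qquad \sum a_j<x<\sum b_j.$$

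The main point is the case $k\ge2$. The total masses may be unrelated, no variance is bounded below, and the correction to each sample does not grow with $k$.

Like James (2005), we use posterior updating in place of transform inversion. With a Poisson number of observations, updating the $j$th process gives a differential equation for the tail probability. We compare its solution with a Gaussian expression by a maximum principle, in the spirit of Borell's (2003) proof of the Ehrhard inequality. There are $k$ equations, and at each point only one of them is needed. A suitable choice of that equation gives the interaction between the samples a favorable sign.

Section 2 begins with four supporting propositions. These lead to Theorem 2.1, which contains (5), and to Theorem 2.2, which couples $S_\alpha$ with a normal variable. Section 2.1 shows that the constants are optimal.

**2. Sums of Dirichlet process functionals, empirical likelihood and exact Gaussian bounds.** We first record the dual form of (3). For a single shape $\alpha=\theta H$ on $[a,b]$, let

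$$\Lambda_\alpha(\lambda)=\sup_Q\{\lambda m(Q)-\theta K(H\|Q)\}.\tag{6}$$

For any finite convex function $\Lambda$ on $\mathbb R$ with $\Lambda(0)=0$, define

$$U[\Lambda](z)=\inf_{\lambda>0}\frac{z^2/2+\Lambda(\lambda)}{\lambda}\quad(z>0),\qquad U[\Lambda](z)=\sup_{\lambda<0}\frac{z^2/2+\Lambda(\lambda)}{\lambda}\quad(z<0).\tag{7}$$

For $z\ne0$, the convex program (3) has the strictly feasible point $Q_j=H_j$. Lagrange duality therefore gives $U_\alpha=U[\sum_j\Lambda_{\alpha_j}]$. Part (i) below is standard [see Honda and Takemura (2010)].

PROPOSITION 2.1. *Put $\zeta_0=\max(\lambda a,\lambda b)$ and $h_\zeta(v)=(\zeta-\lambda v)/\theta$.*

(i) *The supremum in* (6) *is attained by a measure carried by $\operatorname{supp}H\cup\{a,b\}$, and*

$$\Lambda_\alpha(\lambda)=\inf_{\zeta>\zeta_0}\Big\{\zeta-\theta-\int\log h_\zeta\,d\alpha\Big\}.\tag{8}$$

(ii) *For fixed $\lambda$, $\Lambda_\alpha(\lambda)$ is continuous under weak convergence of nonzero finite measures on $[a,b]$.*

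(iii) *If $\Lambda_l\to\Lambda$ pointwise, all being finite, convex and zero at $0$, then $U[\Lambda_l](z)\to U[\Lambda](z)$ for $z\neq0$.*

PROOF. The inequality $\log w\le w-1$ gives
$$K(H\|Q)\ge\int\log h_\zeta\,dH+1-\int h_\zeta\,dQ.$$
This proves "$\le$" in (8). For equality, take the smallest $\zeta\ge\zeta_0$ with $\int h_\zeta^{-1}dH\le1$. Let $Q=h_\zeta^{-1}H$, and place any missing mass at the endpoint where $h_\zeta$ vanishes. Mass can be missing only if $\zeta=\zeta_0$, and the value at $\zeta_0$ is reached in (8) by monotone convergence.

The derivative in $\zeta$ of the expression in (8) is at most $1$, and it is nonnegative for $\zeta\ge\zeta_0+\theta$. Restricting $\zeta$ to $[\zeta_0+\delta,\zeta_0+C]$, with $C>\max(\theta,\delta)$, thus changes the infimum by at most $\delta$. On this interval, weak convergence of the shapes implies uniform convergence of the expression. This proves (ii).

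For (iii), let $z>0$; the other case is symmetric. Since $\Lambda_l(\lambda)/\lambda$ is nondecreasing, restricting to $\lambda\le C$ changes the infimum by at most $z^2/(2C)$. Since $\Lambda_l(\lambda)/\lambda\ge-\Lambda_l(-1)$ for $\lambda>0$, a neighborhood of $0$ can be discarded uniformly in $l$. On the remaining compact interval, convex functions converge uniformly. □

In Propositions 2.2–2.4 each process lives on finitely many points $a_j=g_{j1}<\dots<g_{jn_j}=b_j$. We fix $c>1/2$ and work with two families of shapes,

$$\alpha_j\quad\text{and}\quad\alpha_j^*=\alpha_j-c(\delta_{b_j}-\delta_{a_j}),\tag{9}$$

both assumed to have positive mass at every $g_{ji}$. Probabilities will be computed with $\alpha^*$ and likelihoods with $\alpha$.

For $y=(y_{ji})$ with nonnegative entries, let $N_{ji}$ be independent Poisson variables with means $y_{ji}$. Under $\mathbb P_y$, let $S$ have, given $N$, the law of $S_{\alpha^*+N}$. This is the posterior law after $N_{ji}$ observations at each $g_{ji}$. Write $\partial_{ji}=\partial/\partial y_{ji}$ and

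$$L_j=\sum_i\big[y_{ji}\partial_{ji}^2+(\alpha^*_{ji}+y_{ji})\partial_{ji}\big].$$

This is the generator of a branching diffusion with immigration. Its connection with Poisson mixtures of Gamma laws is classical [see Ethier and Griffiths (1993)].

PROPOSITION 2.2. *For any Borel set $C$, the function $u(y)=\mathbb P_y(S\in C)$ is smooth, and $L_ju=0$ for each $j$.*

PROOF. Let $\pi(N)=\mathbb P(S_{\alpha^*+N}\in C)$, and let $D_{ji}$ be the forward difference in $N_{ji}$. Then $u=\mathbb E_y\pi(N)$ is an entire function, and

$$\partial_{ji}u=\mathbb E_y[D_{ji}\pi(N)],\qquad y_{ji}(\partial_{ji}^2+\partial_{ji})u=\mathbb E_y[N_{ji}D_{ji}\pi(N)].$$

Hence $L_ju=\mathbb E_y\sum_i(\alpha^*_{ji}+N_{ji})D_{ji}\pi(N)$. The inner sum vanishes, because a Dirichlet law is the average of its posterior laws after one further observation. □

We next extend (6) to all $y$. Consider one process and drop the index $j$. For $t\in(0,\infty)^n$ put

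$$T=\sum_it_i,\qquad M(t)=\frac1T\sum_ig_it_i.$$

Let $\rho_i>0$ solve $\alpha_i\rho_i+y_i\rho_i^2=t_i$, and set $p_i=\rho_i-1$ and $\sigma_i=p_i/\rho_i$. Define

$$J(t,y)=\sum_i\big[\alpha_i(p_i-\log\rho_i)+y_ip_i^2\big],\qquad \Lambda(\lambda,y)=\sup_t\{\lambda M(t)-J(t,y)\}.\tag{10}$$

Here $J$ is the Cramér transform of independent Gamma variables with shapes $\alpha_i+N_i$. Direct differentiation gives

$$\frac{\partial J}{\partial t_i}=\sigma_i,\qquad \frac{\partial J}{\partial y_i}=-p_i,\qquad dt_i=V_i\,d\sigma_i+\rho_i^2\,dy_i,\tag{11}$$

where $V_i=(\alpha_i+2y_i\rho_i)\rho_i^2$. At $y=0$,
$$J=\theta K(H\|t/T)+T-\theta-\theta\log(T/\theta).$$
Therefore $\Lambda(\cdot,0)=\Lambda_\alpha$, by Proposition 2.1(i). Primes below denote derivatives in $\lambda$.

PROPOSITION 2.3. (i) *The supremum in* (10) *is attained at a unique $t$, which is smooth in $(\lambda,y)$. At this point $\Lambda'=M(t)$, $\partial_i\Lambda=p_i$, $\Lambda''>0$, and*

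$$\sigma_i=\frac{\lambda(g_i-M)}{T},\qquad \sum_i(\alpha_i+y_i\rho_i)p_i=0.\tag{12}$$

*As $\lambda\to+\infty$ or $-\infty$, $\Lambda'$ tends to $b$ or $a$, respectively, and $J=\lambda\Lambda'-\Lambda\to\infty$.*

(ii) *For $\lambda\ne0$, evaluate at the maximizer*

$$X=-\sum_iy_i\,\partial_i^2\Lambda,\qquad Y=\frac{\sum_iy_i(\partial_i\Lambda')^2}{\Lambda''},\qquad G=\frac{\sum_iy_ip_i^2}{2J},\qquad s=|\rho_n-\rho_1|.$$

*Then*

$$|X|\le s/2\qquad\text{and}\qquad|X+Y-G|\le s/2.\tag{13}$$

PROOF. The function $J-\lambda M$ tends to infinity as $t$ leaves compact subsets of $(0,\infty)^n$. Its critical points are given by the first equation in (12). That equation implies $\sum t_i\sigma_i=0$, which is the second. At a critical point put

$$\eta_i=y_i\rho_i^2,\quad W=\sum_i\eta_i,\quad R=\theta+W,\quad A=\sum_i(\alpha_i+2y_i\rho_i)p_i^2,\quad \Delta=R^2+A\theta.$$

Using (12), one finds $T=\theta+\sum y_i\rho_i$ and

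$$\sum V_i\sigma_i^2=A,\qquad T+\sum V_i\sigma_i=A+R,\qquad\sum V_i=A+2R-\theta.\tag{14}$$

The Hessian of $J-\lambda M$ there is
$$\mathcal H=\operatorname{diag}(1/V_i)+(\sigma\mathbf 1^\top+\mathbf 1\sigma^\top)/T.$$
It is positive definite on the hyperplane $\mathbf 1^\perp$. By (14),

$$\det\mathcal H\cdot\prod_iV_i=\frac{(A+R)^2-A(A+2R-\theta)}{T^2}=\frac{\Delta}{T^2}>0.$$

So $\mathcal H$ is positive definite, and every critical point is a nondegenerate minimum. The basins of these minima under the gradient flow are open, disjoint and cover a connected set. Hence there is exactly one.

Smoothness follows from the implicit function theorem, and the first derivatives from the envelope theorem. Also $\Lambda''=\nabla M^\top\mathcal H^{-1}\nabla M>0$. As $\lambda\to\pm\infty$, $\Lambda/\lambda$ tends to the corresponding endpoint, and by convexity so does $\Lambda'=M(t)$. Thus $t$ leaves every compact set and $J\to\infty$. This proves (i).

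For (ii), differentiate the first equation of (12). With $\kappa=\lambda\,dM/T$ and $\nu=d\lambda/\lambda-dT/T-\kappa$, this gives

$$d\sigma_i=(\nu+\kappa)\sigma_i-\kappa,\qquad dp_i=\rho_i(p_i\nu-\kappa).$$

Insert (11) into $T\kappa=\sum\sigma_i\,dt_i$ and $dT=\sum dt_i$, use (14), and subtract the first resulting equation from the second. One obtains

$$A\nu-R\kappa=-\sum p_i\rho_i\,dy_i,\qquad R\nu+\theta\kappa=T\frac{d\lambda}\lambda-\sum\rho_i\,dy_i.$$

Solving this system yields

$$\partial_i^2\Lambda=-\frac{\rho_i^2(\theta p_i^2+2Rp_i-A)}\Delta,\qquad \lambda\,\partial_i\Lambda'=\frac{T\rho_i(Rp_i-A)}\Delta,\qquad\lambda^2\Lambda''=\frac{AT^2}\Delta.$$

Consequently

$$X=\frac1\Delta\sum\eta_i(\theta p_i^2+2Rp_i-A),\qquad X+Y=\frac1A\sum\eta_ip_i^2.\tag{15}$$

By (12), the $\rho_i$ are monotone in $i$. Their extreme values satisfy $\rho_-\le1\le\rho_+$ and $\rho_+-\rho_-=s$.

To bound $X$, let $\gamma=(\sum\alpha_i\rho_i^2/\theta)^{1/2}\in[\rho_-,\rho_+]$. Equation (12) gives $A=\theta(\gamma^2-1)+2\sum\eta_ip_i$. Substituting this into (15) and into $\Delta$, we get

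$$X\Delta=\theta\sum\eta_i(\rho_i^2-\gamma^2),\qquad \Delta=W^2+\theta^2\gamma^2+2\theta\sum\eta_i\rho_i\ \ge\ 2\theta\sum\eta_i(\rho_i+\gamma).$$

Hence $|X|\le\frac12\max_i|\rho_i-\gamma|\le s/2$.

For the second bound, let $f=2\sum y_i\rho_ip_i^2/A\in[0,1]$. By (15),
$$f\rho_-\le2(X+Y)\le f\rho_+.$$
The quantity $2(p_i-\log\rho_i)=2\int_0^{p_i}v(1+v)^{-1}dv$ lies between $p_i^2/\rho_+$ and $p_i^2/\rho_-$. It follows that

$$\frac{f\rho_-}{d_1}\le2G\le\frac{f\rho_+}{d_2},\qquad d_1=f\rho_-+(1-f)\rho_+,\quad d_2=f\rho_++(1-f)\rho_-.$$

Both fractions lie in $[0,1]$. Since $\rho_-\le1\le\rho_+$, both $d_1-1$ and $1-d_2$ are at most $(1-f)s$. Therefore

$$2(X+Y-G)\le fs+\frac{f\rho_-}{d_1}(d_1-1)\le s,\qquad 2(G-X-Y)\le fs+\frac{f\rho_+}{d_2}(1-d_2)\le s.\qquad\square$$

Return now to $k$ processes. For fixed $y$, Proposition 2.3(i) shows that

$$x=\sum_j\Lambda_j'(\lambda,y_j),\qquad r=\operatorname{sgn}(\lambda)\Big(2\sum_jJ_j\Big)^{1/2}\tag{16}$$

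are continuous, strictly increasing functions of $\lambda$. Their ranges are $(\sum a_j,\sum b_j)$ and $\mathbb R$. If $U_y=U[\sum_j\Lambda_j(\cdot,y_j)]$, then $U_y(r)=x$ for $r\neq0$.

Fix $x\in(\sum a_j,\sum b_j)$, and regard $\lambda$ and $r$ as functions of $y$. Both are smooth, including where they vanish, because

$$r=\lambda\Big(2\int_0^1v\sum_j\Lambda_j''(v\lambda,y_j)\,dv\Big)^{1/2}.\tag{17}$$

PROPOSITION 2.4. *The function $\psi(y)=\bar\Phi(r(y))$ satisfies $\min_jL_j\psi(y)<0$ at every $y$.*

PROOF. Suppose first that $r\ne0$. Since $r^2/2=\sup_\lambda\{\lambda x-\sum_j\Lambda_j\}$, we have

$$r\,\partial_{ji}r=-p_{ji},\qquad r\,\partial_{ji}^2r=-\partial_{ji}^2\Lambda_j+\frac{(\partial_{ji}\Lambda_j')^2}{\sum_l\Lambda_l''}-\frac{p_{ji}^2}{r^2}.$$

Introduce the two probability vectors
$$w_j=\frac{\Lambda_j''}{\sum_l\Lambda_l''},\qquad \tilde w_j=\frac{J_j}{\sum_lJ_l}.$$
The chain rule gives

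$$\frac{r}{\varphi(r)}L_j\psi=\sum_i(\alpha^*_{ji}+y_{ji}\rho_{ji})p_{ji}-(X_j+w_jY_j-\tilde w_jG_j).$$

By (9) and (12), the first sum equals $-c\operatorname{sgn}(r)s_j$. Regrouping the rest,

$$\frac{r}{\varphi(r)}L_j\psi=-c\operatorname{sgn}(r)s_j-\big[(1-w_j)X_j+w_j(X_j+Y_j-G_j)\big]-(w_j-\tilde w_j)G_j.$$

By (13), the bracket has absolute value at most $s_j/2$. The numbers $w_j-\tilde w_j$ sum to zero, so some $j$ has $\operatorname{sgn}(r)(w_j-\tilde w_j)\ge0$. Since $G_j\ge0$, this choice of $j$ shows that

$$\min_jL_j\psi\le-(c-\tfrac12)\,\varphi(r)\min_j\frac{s_j}{|r|}.\tag{18}$$

Now $s_j=\rho_{j1}\rho_{jn_j}|\lambda|(b_j-a_j)/T_j$ by (12). In view of (17), $s_j/|r|$ extends to a continuous positive function of $y$. Moreover, $r=0$ exactly when $\sum_jM_j(\alpha_j+y_j)=x$. This set is nowhere dense, because the sum is strictly increasing in $y_{1n_1}$. Hence (18) extends to every $y$ by continuity. □

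We come to the main result.

THEOREM 2.1. *For $j=1,\dots,k$, let $\beta_j$ be any finite measure, possibly zero, on a bounded interval $[a_j,b_j]$. Put*

$$\beta_j^-=\beta_j+\tfrac12\delta_{a_j},\qquad\beta_j^+=\beta_j+\tfrac12\delta_{b_j}.$$

*Then for every real $z$,*

$$\mathbb P\big(S_{\beta^-}>U_{\beta^+}(z)\big)\ \le\ \bar\Phi(z)\ \le\ \mathbb P\big(S_{\beta^+}\ge U_{\beta^-}(z)\big).\tag{19}$$

*In particular,* (5) *holds whenever each $\alpha_j$ has mass at least $1/2$ at both $a_j$ and $b_j$.*

PROOF. We first show, in the finite setting (9), that

$$\mathbb P_y(S>U_y(z))\le\bar\Phi(z)\qquad\text{for all }y\text{ and all }z\ne0.\tag{20}$$

The argument is by induction on $k$. For $k=0$, both $S$ and $U_y$ vanish and (20) is trivial.

Let $k\geq1$. Fix $x\in(\sum a_j,\sum b_j)$ and $\varepsilon>0$. Let $u(y)=\mathbb P_y(S\ge x+\varepsilon)$, and let $\psi$ be the function of Proposition 2.4 for this $x$. Suppose, for a contradiction, that $\sup_y(u-\psi)>0$.

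The supremum cannot be attained. At a maximum, each coordinate with $y_{ji}>0$ has zero first derivative and nonpositive second derivative. Each coordinate with $y_{ji}=0$ has nonpositive first derivative. Thus $L_j(u-\psi)\le0$ for all $j$. Proposition 2.2 then gives $L_j\psi\ge0$ for all $j$, contrary to Proposition 2.4.

A maximizing sequence must therefore be unbounded. Along a subsequence we may assume that, for some nonempty set $F$ of indices:

- $|y_j|\to\infty$ and $M_j(\alpha_j+y_j)\to m_j$ for $j\in F$;
- $y_j$ converges for $j\notin F$;
- $r(y)\to z_*\in[-\infty,\infty]$.

Let $j\in F$. Under $\mathbb P_y$, the $j$th summand has the law of $M_j(\Gamma)$, where the $\Gamma_i$ are independent with means $\alpha_{ji}^*+y_{ji}$ and variances $\alpha^*_{ji}+2y_{ji}$. It therefore converges in probability to $m_j$.

We also have $\Lambda_j(\lambda,y_j)\to\lambda m_j$ for each fixed $\lambda$. Indeed, $J_j$ vanishes at $\alpha_j+y_j$, so the maximizer $t$ satisfies

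$$\lambda M_j(\alpha_j+y_j)\le\Lambda_j(\lambda,y_j)\le\lambda M_j(t),\qquad J_j(t,y_j)\le|\lambda|(b_j-a_j).$$

The last bound keeps $\rho_{ji}$ and $y_{ji}p_{ji}^2$ bounded. Hence $t_i=\alpha_{ji}+y_{ji}+O(1+\sqrt{y_{ji}})$, and $M_j(t)\to m_j$.

It follows that $S$ converges in law to some $S_\infty$, and that $\sum_j\Lambda_j$ converges pointwise to some $\Lambda_\infty$. These are the sum and the dual function for the processes outside $F$, shifted by $\sum_Fm_j$ and $\lambda\sum_Fm_j$. The induction hypothesis gives

$$\mathbb P(S_\infty>U[\Lambda_\infty](z))\le\bar\Phi(z),\qquad z\ne0.$$

If $z_*=-\infty$, then $\psi\to1$, which is impossible. Otherwise take any nonzero $z<z_*$. Eventually $U_y(z)\le x$, so $U[\Lambda_\infty](z)\le x$ by Proposition 2.1(iii). Therefore

$$\limsup u\le\mathbb P(S_\infty\ge x+\varepsilon)\le\bar\Phi(z).$$

Letting $z\uparrow z_*$ gives $\limsup(u-\psi)\le0$, a contradiction. Thus $u\le\psi$ everywhere. Letting $\varepsilon\downarrow0$ and taking $x=U_y(z)$ proves (20).

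Now let the $\beta_j$ be arbitrary. Choose finitely supported $\beta_j^{(l)}$ that charge both endpoints and converge weakly to $\beta_j$, and choose $c_l\downarrow1/2$. Apply (20) at $y=0$ with
$$\alpha_j=\beta_j^{(l)}+c_l\delta_{b_j},\qquad \alpha_j^*=\beta_j^{(l)}+c_l\delta_{a_j}.$$
By (1), the moments of a Dirichlet mean on a compact interval are weakly continuous in its shape. So the sums converge in law to $S_{\beta^-}$. By Proposition 2.1, the thresholds converge to $U_{\beta^+}(z)$.

The portmanteau theorem gives the first inequality in (19) for $z\neq0$. The case $z=0$ follows because $U_{\beta^+}$ is nondecreasing. The reflection $v\mapsto-v$ gives the second inequality. Finally, (5) follows by taking $\beta^-=\alpha$ in the first inequality and $\beta^+=\alpha$ in the second. □

REMARK 2.1. The theorem also gives bounds for shapes without endpoint atoms, provided $\theta_j\ge1/2$. Write $\alpha_j=\omega_j+\beta_j$, where $\omega_j$ has mass $1/2$ and is carried by $[a_j,a_j']$, while $\beta_j$ is carried by $[a_j',b_j]$. Moving $\omega_j$ to the point $a_j'$ increases the Dirichlet mean stochastically. The first inequality in (19), applied on the intervals $[a_j',b_j]$, therefore bounds the tail of $S_\alpha$. A degenerate interval contributes a constant. The opposite bound is symmetric.

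REMARK 2.2. Because the correction does not depend on $k$, the theorem gives information on the Laplace transform of a single mean. Apply (19) to $k$ identical processes at level $z\sqrt k$, where $z\ge0$. For $\lambda>0$, Markov's inequality gives, in the notation for one process,

$$\big(\mathbb Ee^{\lambda S_{\beta^+}}\big)^k\ge e^{\lambda kU_{\beta^-}(z)}\,\bar\Phi(z\sqrt k).$$

Let $k\to\infty$ and optimize over $z$. The result is $\log\mathbb Ee^{\lambda S_{\beta^+}}\ge\Lambda_{\beta^-}(\lambda)$. This is a converse to the upper bound $\Lambda_{\beta^+}(\lambda)$ of Perrault et al. (2024).

The next result removes the modified shapes. It is an analogue, for sums of Dirichlet means, of Tusnády's quantile coupling for the binomial law [see Carter and Pollard (2004)]. Its error does not depend on the level. Set

$$e(\theta)=\frac{2+\log2\theta}{2\theta}.$$

THEOREM 2.2. *Suppose that each $\alpha_j$ has mass at least $1/2$ at both $a_j$ and $b_j$, and put $\epsilon=\sum_j(b_j-a_j)e(\theta_j)$. Then for every real $z$,*

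$$\mathbb P(S_\alpha>U_\alpha(z)+\epsilon)\le\bar\Phi(z)\le\mathbb P(S_\alpha\ge U_\alpha(z)-\epsilon).\tag{21}$$

*Consequently, the quantile coupling of $S_\alpha$ with a standard normal $Z$ satisfies $|S_\alpha-U_\alpha(Z)|\le\epsilon$ almost surely.*

PROOF. Consider one shape and fix $\lambda\ne0$. For $|\tau|<1/2$, let $\alpha_\tau=\theta H_\tau=\alpha+\tau(\delta_b-\delta_a)$. Both endpoints have $H_\tau$-mass at least $\delta=(1/2-|\tau|)/\theta$. The infimum in (8) is thus attained at the unique $\zeta>\zeta_0$ for which $\int h_\zeta^{-1}dH_\tau=1$. The larger of $h_\zeta(a)$ and $h_\zeta(b)$ is at least $1$, and the smaller is at least $\delta$. Differentiating (8) gives

$$\frac1\lambda\frac{\partial\Lambda_{\alpha_\tau}}{\partial\tau}=\frac1\lambda\log\frac{h_\zeta(a)}{h_\zeta(b)}=\frac{b-a}\theta\int_0^1\frac{dv}{vh_\zeta(a)+(1-v)h_\zeta(b)}.$$

The last integral is positive and at most $\log(1/\delta)/(1-\delta)\le1+\log(1/\delta)$. Integrate over $\tau$ from $0$ to $\pm1/2$, and use Proposition 2.1(ii) at the ends. This shows that $\Lambda_{\alpha^\uparrow}$ and $\Lambda_{\alpha^\downarrow}$ differ from $\Lambda_\alpha$ by at most $|\lambda|(b-a)e(\theta)$.

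Summing over $j$ and using (7), we see that $U_{\alpha^\uparrow}$ and $U_{\alpha^\downarrow}$ differ from $U_\alpha$ by at most $\epsilon$ for $z\neq0$. At $z=0$ the difference is $\sum(b_j-a_j)/(2\theta_j)\le\epsilon$. Now apply (5). □

Two consequences follow. The first is a Bernstein inequality with the exact normal quantile.

COROLLARY 2.1. *Under the assumptions of Theorem* 2.2, *let*
$$V=\sum_j\frac{\operatorname{Var}(H_j)}{\theta_j},\qquad B=\max_j\frac{b_j-m(H_j)}{\theta_j}.$$
*Then for $z>0$,*

$$\mathbb P\Big(S_\alpha>\sum_jm(H_j)+z\sqrt V+\tfrac12Bz^2+\epsilon\Big)\le\bar\Phi(z).$$

PROOF. For $0<\lambda<1/B$, take $\zeta=\theta_j+\lambda m(H_j)$ in (8). Use the inequality $-\log(1-v)-v\le v^2/(2(1-\lambda B))$, valid for $v\le\lambda B$. This gives

$$\sum_j\Lambda_{\alpha_j}(\lambda)\le\lambda\sum_jm(H_j)+\frac{\lambda^2V}{2(1-\lambda B)}.$$

Choose $1/\lambda=B+\sqrt V/z$ in (7), and apply (21). □

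The second extends the upper bound to nonlinear functionals.

COROLLARY 2.2. *Let $P_1,\dots,P_k$ be independent Dirichlet processes on finite sets, with shapes $\theta_jH_j$ giving mass at least $1/2$ to every point. Let $\Psi(Q_1,\dots,Q_k)$ be concave, and suppose that*

$$|\Psi(Q)-\Psi(Q')|\le\sum_j\ell_j\max_C|Q_j(C)-Q_j'(C)|.$$

*For $z>0$, let $U_\Psi(z)$ be the maximum of $\Psi$ subject to $2\sum\theta_jK(H_j\|Q_j)\le z^2$. Then*

$$\mathbb P\Big(\Psi(P_1,\dots,P_k)>U_\Psi(z)+\sum_j\ell_je(\theta_j)\Big)\le\bar\Phi(z).$$

PROOF. The constraint set is compact and convex, and it lies in the relative interior of the product of simplices. At a maximizer $Q^*$, there is therefore a supergradient $(g_j)$ of $\Psi$ such that $Q^*$ also maximizes $\sum Q_j(g_j)$ over this set. The Lipschitz condition gives $\max g_j-\min g_j\le\ell_j$.

The value $\sum Q_j^*(g_j)$ equals (3) for the image shapes on the intervals $[\min g_j,\max g_j]$. To see this, note first that taking images does not increase $K$. Conversely, mass off the image support can be moved to $\max g_j$, and the resulting measure lifted in proportion to $H_j$. Finally,

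$$\Psi(P)-U_\Psi(z)\le\sum_j[P_j(g_j)-Q_j^*(g_j)].$$

Apply (21), omitting any constant $g_j$. □

REMARK 2.3. All of these statements concern probabilities under Dirichlet laws, prior or posterior. No frequentist coverage is asserted. The two-sided bounds are restricted to bounded linear functionals, and for concave functionals only the upper bound is proved.

2.1. *Optimality via Beta variables.* A single Beta variable shows that neither the half observation in Theorem 2.1 nor the leading term of $e(\theta)$ can be reduced.

PROPOSITION 2.5. (i) *If $1/2$ is replaced by any $c\in[0,1/2)$ in the definition of $\beta^\pm$, each inequality in* (19) *fails for some $\beta$ and $z$, already with $k=1$.*

(ii) *For $k=1$ and $\alpha=n\delta_0+\delta_1$ on $[0,1]$, the smallest $\epsilon$ for which* (21) *holds for all $z$ is asymptotic to $e(n+1)$ as $n\to\infty$.*

PROOF. For this $\alpha$, we have $\mathbb P(S_\alpha\ge x)=(1-x)^n$ and $\theta=n+1$. Fix $c\in[0,1/2)$ and put
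$$\alpha_c=(n+c)\delta_0+(1-c)\delta_1.$$
Take $x=1/\log n$ with $n$ large, and let $z_c>0$ solve $U_{\alpha_c}(z_c)=x$. The optimal measure in (3) is Bernoulli, so

$$e^{-z_c^2/2}=\Big(\frac{\theta x}{1-c}\Big)^{1-c}\Big(\frac{\theta(1-x)}{n+c}\Big)^{n+c}\asymp(nx)^{1-c}(1-x)^n.$$

In particular $z_c^2\sim2nx$. Since $\bar\Phi(z)\sim\varphi(z)/z$,

$$\bar\Phi(z_c)\asymp(nx)^{1/2-c}\,\mathbb P(S_\alpha\ge x).\tag{22}$$

As $nx\to\infty$, the second inequality in (19) fails for $\beta=n\delta_0+(1-c)\delta_1$. Reflection gives a failure of the first. This proves (i).

For (ii), take $c=0$ and define $x'$ by $(1-x')^n=\bar\Phi(z_0)$. By (22),

$$1-x'=(1-x)\exp\Big\{\frac{\log(nx)+O(1)}{2n}\Big\}.$$

Hence $x-x'\sim(\log n)/(2n)\sim e(n+1)$. The second inequality in (21) at $z_0$ requires $\epsilon\ge x-x'$, and Theorem 2.2 supplies the matching upper bound. □
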